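# The Complexity of Mesh-Based Polynomial Optimization on Nonsmooth Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many points of a compact set $K\subset\mathbb R^d$, $d\ge2$, are needed to approximate the extrema of all polynomials of a fixed degree $n\ge2$ with relative error $\varepsilon$. We assume only that $K$ can be covered by $O(\delta^{-s})$ balls of radius $\delta$. The worst-case order is $\varepsilon^{-s/2}$ for $s>d-1$, $\varepsilon^{-s/2}\sqrt{\log(1/\varepsilon)}$ for $s=d-1$, and $\varepsilon^{-\alpha}$ for $0<s<d-1$, with an explicit exponent $s/2<\alpha<s$. For rectifiable curves in $\mathbb R^d$, $d\ge3$, we get $\alpha=1-2^{1-d}$, which cannot be improved even for $C^1$ arcs.

**Keywords:** polynomial optimization; optimization meshes; box dimension; approximation by polytopes.

**2020 AMS subject classification:** 41A25, 52A27, 65K05, 90C26

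## 1 Introduction

In this paper we determine how the cost of polynomial optimization on a mesh depends on the dimension of the domain, when no smoothness or algebraic structure is available. We start from the relevant definitions.

Let $K\subset\mathbb R^d$ be compact, and let $\mathbb P_n^d$ be the space of real $d$-variate polynomials of total degree at most $n$. We denote by $M_n(K,\varepsilon)$ the least cardinality of a mesh $\mathcal A\subset K$ such that

$$\min_{\mathcal A}p-\min_Kp\le\varepsilon\,\big(\max_Kp-\min_Kp\big),\qquad\forall p\in\mathbb P_n^d.\tag{1}$$

Changing $p$ into $-p$ gives the same accuracy for maxima.

Vianello [1] obtained such sets from the polynomial meshes of Calvi and Levenberg [2]. If $K$ has an optimal polynomial mesh and $\dim(\mathbb P_n^d|_K)=O(n^\beta)$, his argument gives $M_n(K,\varepsilon)=O((n/\varepsilon)^\beta)$. His experiments suggested that this bound is pessimistic. Indeed, $\varepsilon$ can be replaced by $\sqrt\varepsilon$ on boxes, on sections of the sphere and torus, and on smooth convex bodies; cf. [3–5].

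Optimal polynomial meshes are also known on some irregular sets; cf. for example [6]. However, $\beta$ is an algebraic dimension. It equals $d$ on every set, however thin, that lies in no algebraic hypersurface. We use instead the metric condition

$$N(K,\delta)\le A\,\delta^{-s},\qquad 0<\delta\le1,\tag{2}$$

where $N(K,\delta)$ is the least number of balls of radius $\delta$ that cover $K$. This holds for rectifiable curves ($s=1$), for compact Lipschitz manifolds of dimension $s$, and for self-similar sets of similarity dimension $s$.

For fixed $K$ and $n\ge2$ there are constants $c,C>0$ such that

$$N(K,C\sqrt\varepsilon)\le M_n(K,\varepsilon)\le N(K,c\,\varepsilon).\tag{3}$$

The first inequality follows by testing (1) on $|x-x_0|^2$, $x_0\in K$, and the second from the Lipschitz continuity of polynomials. It is then natural to ask which of the orders $\varepsilon^{-s/2}$ and $\varepsilon^{-s}$ is the true worst case under (2). We show that for $s\le d-1$ the answer is neither, and we find the sharp order for all $d\ge2$ and $0<s\le d$.

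The closest earlier results concern $n=1$, that is, the approximation of $\operatorname{conv}K$ by polytopes. Here $O(\varepsilon^{-(d-1)/2})$ vertices always suffice, by the work of Dudley [7] and of Bronshtein and Ivanov [8]. Schneider and Wieacker [9] gave lower bounds through the Hausdorff dimension of the set of farthest points. In the plane, Kamenev [10] gave upper bounds through the metric dimension of the extreme points; see also [11] for a related planar estimate in Hilbert geometry. We claim no novelty for the case $d=2$, $n=1$. To our knowledge, the exponents below for $d\ge3$, $s<d-1$, and the logarithmic factor for $s=d-1$, are new.

## 2 Optimization on Nonsmooth Sets

Throughout, $d\ge2$, $D=d-1$, $0<s\le d$, and $B$ is the closed unit ball of $\mathbb R^d$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $s$.

Let $\gamma$ be the continuous function on $[0,\infty)$ that is affine between consecutive integers and whose values at the integers satisfy

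$$\gamma(j)=s-\frac j2\quad(0\le j\le s),\qquad \gamma(j)=\frac12\,\gamma(j-s)\quad(j>s).\tag{4}$$

For $s<1$ the second equation contains $\gamma(j)$ on both sides, and its solution is $\gamma(j)=s\,(s/(1+s))^j$. We set

$$\alpha=s-\gamma(d-1),\qquad
\Phi(\varepsilon)=\begin{cases}\varepsilon^{-\alpha},& s<d-1,\\ \varepsilon^{-s/2}\sqrt{\log(1/\varepsilon)},& s=d-1,\\ \varepsilon^{-s/2},& s>d-1.\end{cases}\tag{5}$$

In particular,

$$\alpha=\sum_{j=1}^{d-1}\Big(\frac s{1+s}\Big)^j\quad(s\le1),\qquad\alpha=\sum_{j=1}^{d-1}2^{-\lceil j/s\rceil}\quad(s\in\mathbb N).$$

**Proposition 1.** *Let $K\subset B$ be a compact set satisfying (2), and let $0<\varepsilon\le1/2$. There is a mesh $\mathcal A\subset K$ with $\operatorname{card}(\mathcal A)\lesssim A\,\Phi(\varepsilon)$ such that*

$$\min_{\mathcal A}\varphi-\min_K\varphi\le\varepsilon$$

*for every $\varphi\in C^2(B)$ with $|\nabla\varphi|\le1$ and $\|\nabla^2\varphi\|\le1$.*

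*Consequently, for every compact $K\subset\mathbb R^d$ satisfying (2) and every $n\ge1$,*

$$M_n(K,\varepsilon)=O(\Phi(\varepsilon)),\qquad\varepsilon\to0,\tag{6}$$

*with a constant depending on $K$, $s$ and $n$.*

The proof rests on two lemmas. The first constructs the mesh and attaches disjoint convex bodies to its points. The ellipsoids involved play the role of the Macbeath regions in the cap covering technique [12,13], and the idea of pairing such regions with polar ones appears in [14]. Counting inside a parallel set goes back to [7,8]. Here we need a single family of bodies that can be counted in parallel sets of all radii.

**Lemma 1.** *Let $K\subset B$ be compact and $\varepsilon=4^{-L}$, $L\in\mathbb N$. There is a finite set $\mathcal A\subset K$ such that*

$$\operatorname{dist}(z,\mathcal A)^2-\operatorname{dist}(z,K)^2\lesssim\varepsilon,\qquad z\in2B.\tag{7}$$

*Moreover, one can assign to each $a\in\mathcal A$ powers of two $R(a),r_1(a),\dots,r_D(a)$, with $\sqrt\varepsilon\le r_j(a)\le R(a)\le1$, so that for every $0<\rho\le1$*

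$$\sum_{a\in\mathcal A,\ R(a)\ge\rho}\ \prod_{j=1}^D\max\left\{\min\Big\{1,\frac{\varepsilon}{\rho\,r_j(a)}\Big\},\ \frac{r_j(a)}{R(a)}\right\}\lesssim N(K,\rho).\tag{8}$$

**Proof.** Let $X\subset K$ be a finite $\varepsilon$-net. Since $\operatorname{dist}(z,X)^2\le\operatorname{dist}(z,K)^2+7\varepsilon$ on $2B$, it suffices to prove (7) with $X$ in place of $K$. For $x\in X$ put

$$g_x(z)=|x-z|^2-\operatorname{dist}(z,X)^2,\qquad Z_x=\{z\in2B:\ g_x(z)\le\varepsilon\}.$$

The function $g_x$ is nonnegative and vanishes at $x$. It is convex, being a maximum of affine functions. Hence $Z_x$ is a convex body containing $x+\sqrt\varepsilon B$, and

$$x+\frac{z-x}{t}\in Z_x\qquad\text{for } z\in2B,\quad t=\max\{1,g_x(z)/\varepsilon\}.\tag{9}$$

By John's theorem [15], there are a point $z_x$ and an ellipsoid $E_x$ centered at the origin such that

$$z_x+E_x\subset Z_x\subset z_x+dE_x.$$

The semiaxes of $E_x$ lie in $[\sqrt\varepsilon/d,2]$. Changing them by bounded factors and keeping their order, we obtain powers of two $R(x)\ge r_1(x),\dots,r_D(x)$ in $[\sqrt\varepsilon,1]$.

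*Choice of the mesh.* For distinct $x,x'\in X$, draw an arc $x'\to x$ if $g_{x'}(w)<4\varepsilon$ for some $w\in z_x+\frac12E_x$.

Given such an arc, consider the affine function $q=g_{x'}-g_x$. We have $q(w)<4\varepsilon$, and $q\ge-\varepsilon$ on $Z_x\supset w+\frac12E_x$. Thus the linear part of $q$ is bounded by $10\varepsilon$ on $E_x$. Since $Z_x\subset w+(d+\frac12)E_x$, we get $q\le(10d+9)\varepsilon$ on $Z_x$. As $q(x)\ge0$, Eq. (9) gives $q(z)\le(10d+9)t\varepsilon$. Therefore, with $\Lambda=10d+10$,

$$x'\to x\quad\Longrightarrow\quad g_{x'}\le\Lambda\max\{\varepsilon,g_x\}\ \text{ on }2B.\tag{10}$$

By a theorem of Chvátal and Lovász [16], every finite directed graph has a set of vertices, no two joined by an arc, from which every vertex can be reached by a directed path of length at most two. Let $\mathcal A$ be such a set. If $x$ is a point of $X$ nearest to $z\in2B$, then $g_x(z)=0$. At most two applications of (10) give a point $a\in\mathcal A$ with $g_a(z)\le\Lambda^2\varepsilon$. This proves (7).

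*Disjoint bodies.* Let $H_x=\frac{\varepsilon}{8d}E_x^\circ$, where $E_x^\circ$ is the polar ellipsoid, and let $v\in H_x$. From $\sqrt\varepsilon B\subset Z_x-x\subset2dE_x$ and (9) we obtain

$$|v|\le\tfrac14\sqrt\varepsilon,\qquad|\langle v,z-x\rangle|\le\tfrac14\max\{\varepsilon,g_x(z)\},\quad z\in2B.$$

It follows that the quantity

$$|x+v-z|^2-\operatorname{dist}(z,X)^2=g_x(z)-2\langle v,z-x\rangle+|v|^2$$

is less than $2\varepsilon$ when $g_x(z)\le\varepsilon$, and at least $2\varepsilon$ when $g_x(z)\ge4\varepsilon$.

Now take distinct $a,a'\in\mathcal A$, points $y\in a+H_a$ and $z\in z_a+\frac12E_a$, and corresponding points $y',z'$ for $a'$. No arc joins $a$ and $a'$, so $g_{a'}(z)\ge4\varepsilon$ and $g_a(z')\ge4\varepsilon$. Hence

$$|y-z|<|y'-z|,\qquad|y'-z'|<|y-z'|.$$

Thus $y\ne y'$, and their bisecting hyperplane strictly separates the segments $[y,z]$ and $[y',z']$. The bodies

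$$C_a=\operatorname{conv}\big((a+H_a)\cup(z_a+\tfrac12E_a)\big),\qquad a\in\mathcal A,$$

are unions of such segments, so they are pairwise disjoint.

*Volumes.* Let $\rho\le R=R(a)$ and $\lambda=\rho/(2R)\le1/2$. The centrally symmetric convex set

$$(1-\lambda)\big(a+(H_a\cap\rho B)\big)+\lambda\big(z_a+\tfrac12E_a\big)\subset C_a$$

lies within distance $\lesssim\rho$ of $a$. The ellipsoids $H_a$ and $E_a$ have the same principal axes. In the direction of the longest axis of $E_a$, the set has a central chord of length $\gtrsim\rho$. In the other principal directions it has central chords of lengths

$$\gtrsim\max\{\min\{\rho,\varepsilon/r_j(a)\},\ \rho\,r_j(a)/R\}.$$

Its volume is therefore $\gtrsim\rho^d$ times the product in (8). These sets are disjoint and lie in a neighborhood of $K$ of volume $\lesssim\rho^dN(K,\rho)$, which proves (8). $\square$

The second lemma identifies the radii $\rho$ at which (8) should be used. Write $s=k+\theta$ with $k=\lfloor s\rfloor$, and put

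$$c_0=1,\qquad c_j=\gamma(j-1)-\gamma(j)\quad(j\ge1).$$

By (4),

$$c_j=\tfrac12\quad(1\le j\le k),\qquad2c_j=\theta\,c_{j-k-1}+(1-\theta)\,c_{j-k}\quad(j>k).\tag{11}$$

If $k=0$, then $c_j=(s/(1+s))^j$. If $k\ge1$, then $c_{k+1}=(1+\theta)/4<c_k$, and (11) propagates positivity and monotonicity by induction. In both cases

$$\tfrac12\ge c_1\ge c_2\ge\dots>0.$$

So $\gamma$ is convex and strictly decreasing, and it is positive by (4). For $s<D$ we have $\gamma(D)=\frac12\gamma(D-s)<s/2$, whence

$$s/2<\alpha=c_1+\dots+c_D<s.$$

**Lemma 2.** *Let $s<D$. For $b\in[0,\frac12]^D$ and $u\in[0,1]$ define*

$$h_b(u)=\sum_{l=1}^D\min\{(u-b_l)_+,\,b_l\}.$$

(i) *For every $b$ there is $u\in\{c_0,c_1,\dots,c_D\}$ such that $h_b(u)\le su-\gamma(D)$.*

(ii) *For $c=(c_1,\dots,c_D)$ we have $h_c(u)\ge su-\gamma(D)$ for every $u\in[0,1]$.*

**Proof.** (i) Assume $b_1\ge\dots\ge b_D$ and put $S_i=\sum_{l>i}b_l$. Let $j\in\{0,\dots,D\}$ be the least index with $S_j\le\gamma(j)-\gamma(D)$. It exists because $S_D=0$.

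If $j\le s$, then $h_b(1)\le j/2+S_j\le s-\gamma(D)$, and we take $u=c_0$.

If $j>s$, take $u=c_{j-k}$. Then $-u$ is the slope of $\gamma$ on $[j-k-1,j-k]$, an interval containing $j-s$. By convexity and (4),

$$\gamma(x)\ge2\gamma(j)+(j-x)u-su,\qquad x\ge0.\tag{12}$$

Let $i$ be the number of indices $l$ with $b_l\ge u$. These indices contribute nothing to $h_b(u)$. If $i\ge j$, Eq. (12) with $x=j$ gives

$$h_b(u)\le S_j\le\gamma(j)-\gamma(D)\le su-\gamma(D).$$

If $i<j$, then $S_i>\gamma(i)-\gamma(D)$ by the choice of $j$, and (12) with $x=i$ gives

$$\begin{aligned}h_b(u)&\le\sum_{i<l\le j}(u-b_l)+S_j=(j-i)u-S_i+2S_j\\&\le(j-i)u-\gamma(i)+2\gamma(j)-\gamma(D)\le su-\gamma(D).\end{aligned}$$

(ii) Let $i$ and $j$ count the indices $1\le l\le D$ with $c_l\ge u$ and with $c_l\ge u/2$, respectively. Then

$$h_c(u)=(j-i)u-\gamma(i)+2\gamma(j)-\gamma(D),$$

so we have to show that

$$2\gamma(j)+(j-s)u\ge\gamma(i)+iu.$$

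The right-hand side is the minimum of $\gamma(x)+xu$ on $[0,D]$. If $j>s$, the left-hand side is the value of this function at $x=j-s$. If $j\le s$, the left-hand side equals $s+(s-j)(1-u)$, which is at least the value $s$ taken at $x=0$. $\square$

**Proof of Proposition 1.** Changing $\varepsilon$ by a bounded factor changes $\Phi(\varepsilon)$ by a bounded factor. It is therefore enough to take $\varepsilon=4^{-L}$ and to obtain an error $\lesssim\varepsilon$. Let $\mathcal A$ be the mesh of Lemma 1.

Let $x_0$ minimize $\varphi$ on $K$, and put $z=x_0-\nabla\varphi(x_0)\in2B$. By Taylor's formula,

$$0\le2(\varphi(x)-\varphi(x_0))\le|x-z|^2-|x_0-z|^2,\qquad x\in K.$$

Thus $x_0$ is a point of $K$ nearest to $z$, and (7) gives $\min_{\mathcal A}\varphi-\min_K\varphi\lesssim\varepsilon$.

To count the points, let $\mathcal A_R=\{a\in\mathcal A:R(a)=R\}$ and $\tau=\varepsilon/R^2\le1$. For $a\in\mathcal A_R$ write $r_j(a)=R\tau^{b_j(a)}$, with $b(a)\in[0,\frac12]^D$. Taking $\rho=R\tau^{1-u}$ in (8), we obtain

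$$\sum_{a\in\mathcal A_R}\tau^{h_{b(a)}(u)}\lesssim A\,R^{-s}\,\tau^{su-s},\qquad0\le u\le1.\tag{13}$$

There are three cases.

If $s<D$, split $\mathcal A_R$ into at most $d$ classes, according to the value of $u$ given by Lemma 2(i). Applying (13) to each class, we get

$$\operatorname{card}(\mathcal A_R)\lesssim A\,R^{-s}\tau^{\gamma(D)-s}=A\,R^{2\alpha-s}\varepsilon^{-\alpha}.$$

Since $2\alpha>s$, the sum over dyadic $R\le1$ is $\lesssim A\varepsilon^{-\alpha}$.

If $s>D$, take $u=1$. Since $h_b(1)\le D/2$, we get $\operatorname{card}(\mathcal A_R)\lesssim AR^{D-s}\varepsilon^{-D/2}$. The sum over dyadic $R\ge\sqrt\varepsilon$ is $\lesssim A\varepsilon^{-s/2}$.

If $s=D$, put $P_a=\prod_j(\sqrt\varepsilon/r_j(a))$. Eq. (8) with $\rho=\sqrt\varepsilon$ and with $\rho=R$ gives, respectively,

$$\sum_{a\in\mathcal A}P_a\lesssim A\varepsilon^{-D/2},\qquad\sum_{a\in\mathcal A_R}P_a^{-1}\lesssim A\varepsilon^{-D/2}.$$

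There are $L+1$ values of $R$, so the Cauchy–Schwarz inequality yields $\operatorname{card}(\mathcal A)\lesssim A\varepsilon^{-D/2}\sqrt{L+1}$.

It remains to prove (6), where by affine invariance we may assume $K\subset B$. The range $\max_Kp-\min_Kp$ is a norm on the finite-dimensional space $\mathbb P_n^d|_K$ modulo constants. Fix a linear right inverse of the restriction map, modulo constants. Then each $p$ agrees on $K$ with a polynomial whose gradient and Hessian on $B$ are bounded by $\Gamma$ times the range of $p$, where $\Gamma=\Gamma(K,n)\ge1$. We apply the first part with accuracy $\varepsilon/\Gamma$. $\square$

Applying Proposition 1 to linear functions on the closure of the set of extreme points, we obtain a refinement of the Dudley–Bronshtein–Ivanov bound. Observe that $\alpha<(d-1)/2$ for $s<d-1$, because then $c_D<1/2$.

**Corollary 1.** *Let $0<s<d-1$ and $0<\varepsilon\le1/2$. If the extreme points of a convex body in $B$ satisfy (2), the body is within Hausdorff distance $\varepsilon$ of an inscribed polytope with $\lesssim A\varepsilon^{-\alpha}$ vertices.*

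## 3 Sharpness of the Rates

We now show that $\Phi$ cannot be replaced in (6) by any function of smaller order.

**Proposition 2.** *Let $\psi>0$ satisfy $\psi(\varepsilon)=o(\Phi(\varepsilon))$ as $\varepsilon\to0$. There is a compact set $K\subset\mathbb R^d$, satisfying (2) for some $A$, such that for every $n\ge2$*

$$\limsup_{\varepsilon\to0}\frac{M_n(K,\varepsilon)}{\psi(\varepsilon)}=\infty.\tag{14}$$

*If $s<d-1$, this holds also for $n=1$. If $s<d-1$ is an integer, $K$ can be chosen as the graph of a $C^1$ map $[-1,1]^s\to\mathbb R^{d-s}$.*

**Proof.** Since $M_n$ is nondecreasing in $n$, we need only treat the lowest degree in each case.

*The case $s>D$.* Take a product of $d$ self-similar Cantor sets of dimension $s/d$, or a cube if $s=d$. Then $N(K,\delta)\asymp\delta^{-s}$, and (14) follows from (3).

*The case $s<D$.* We first build a finite set for a single $\varepsilon\in(0,1)$. Put

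$$\delta_j=\varepsilon^{1-c_j},\qquad\ell_j=\varepsilon^{1-2c_j},\qquad Q_\varepsilon=\prod_{j=1}^D\Big(\delta_j\mathbb Z\cap\Big[0,\frac{\ell_j}{2D}\Big]\Big).$$

Then $\delta_j\le\ell_j\le1$ and $\delta_j^2/\ell_j=\varepsilon$. The set $Q_\varepsilon$ lies in the unit ball of $\mathbb R^D$, and $\operatorname{card}(Q_\varepsilon)\asymp\varepsilon^{-\alpha}$.

Let $\delta=\varepsilon^{1-u}$ with $0\le u\le1$. The number of intervals of length $\delta$ needed to cover the $j$-th factor is

$$\lesssim\min\{\ell_j/\delta_j,\ \max\{1,\ell_j/\delta\}\}=\varepsilon^{-c_j+\min\{(u-c_j)_+,\,c_j\}}.$$

Hence, by Lemma 2(ii),

$$N(Q_\varepsilon,\delta)\lesssim\varepsilon^{-\alpha+h_c(u)}\le\varepsilon^{-s(1-u)}=\delta^{-s}.\tag{15}$$

The bound $N(Q_\varepsilon,\delta)\lesssim\delta^{-s}$ also holds for $\delta<\varepsilon$, since $\alpha<s$.

Let $f_\varepsilon(y)=\sum_j\chi_j(y_j)$, where $\chi_j$ is the $C^1$ function equal to $t^2/\ell_j$ for $|t|\le2\ell_j$ and affine on the two remaining half-lines. Then $f_\varepsilon$ is convex and $|\nabla f_\varepsilon|\lesssim1$. For $y\in Q_\varepsilon$, the set

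$$\{y'\in\mathbb R^D:\ f_\varepsilon(y')-f_\varepsilon(y)-\langle\nabla f_\varepsilon(y),y'-y\rangle<\varepsilon/4\}\tag{16}$$

lies in the box $|y_j'-y_j|<\delta_j/2$, $1\le j\le D$. So the sets (16) are pairwise disjoint.

Next we join a sequence of these sets. For $\nu\ge1$, fix invertible linear maps $T_\nu$ of $\mathbb R^D$ with $\|T_\nu\|\le2^{-\nu-3}$, and put $\kappa_\nu=2^{-\nu}/\|T_\nu^{-1}\|$. Since $\psi=o(\Phi)$, we can then choose $\varepsilon_\nu$ so small that

$$\operatorname{card}(Q_{\varepsilon_\nu})\ge\nu\,\psi(\eta_\nu),\qquad\text{where }\eta_\nu=\kappa_\nu\varepsilon_\nu/\nu.$$

With $e_1$ the first coordinate vector, define

$$Y_\nu=2^{-\nu}e_1+T_\nu Q_{\varepsilon_\nu},\qquad Y=\{0\}\cup\bigcup_\nu Y_\nu,$$

$$F(y)=\sum_\nu\kappa_\nu f_{\varepsilon_\nu}\big(T_\nu^{-1}(y-2^{-\nu}e_1)\big),\qquad K=\{(y,F(y)):y\in Y\}.$$

The $\nu$-th term of $F$ vanishes at $2^{-\nu}e_1$ and has gradient $\lesssim2^{-\nu}$. Thus $F$ is convex, Lipschitz and $C^1$.

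By (15), $N(Y_\nu,\delta)\lesssim2^{-\nu s}\delta^{-s}$ when $2^{-\nu}\ge\delta$, and the remaining sets $Y_\nu$ lie within $2\delta$ of the origin. So the compact sets $Y$ and $K$ satisfy (2).

For $y\in Y_\nu$ consider the polynomial of degree one

$$p_y(y',t)=t-F(y)-\langle\nabla F(y),y'-y\rangle.$$

Its minimum on $K$ is zero, and its maximum is bounded independently of $y$ and $\nu$. All terms of $F$ are convex, so $F$ exceeds its tangent plane by at least as much as its $\nu$-th term does. By (16), the sets

$$\{x\in K:\ p_y(x)<\kappa_\nu\varepsilon_\nu/4\},\qquad y\in Y_\nu,$$

are pairwise disjoint. For large $\nu$, a mesh of relative accuracy $\eta_\nu$ must meet all of them. Hence $M_1(K,\eta_\nu)\ge\nu\psi(\eta_\nu)$, which gives (14). This argument remains valid if $Y$ is replaced by any larger compact set.

*The $C^1$ example.* Let $s<D$ be an integer. By (11), $c_{j+s}=c_j/2$ for $j\ge1$, that is, $\ell_{j+s}=\delta_j$. Define $\Pi:\mathbb R^D\to\mathbb R^s$ by

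$$\Pi_i(y)=\sum_{j\equiv i\ (\mathrm{mod}\ s)}y_j.$$

Let $\Delta$ be a difference of two points of $Q_\varepsilon$, and let $j$ be the first index in a residue class with $\Delta_j\ne0$. Then $|\Delta_j|\ge\delta_j$, while each later entry of that class has modulus at most $\ell_{j+s}/(2D)=\delta_j/(2D)$. It follows that $\|\Pi(\Delta)\|_\infty\ge\frac12\|\Delta\|_\infty$.

In the construction above, choose

$$T_\nu y=\sigma_\nu\big(\Pi(y),\ y_{s+1}/\nu,\dots,y_D/\nu\big),$$

with $\sigma_\nu>0$ small enough. Then all chords of $Y_\nu$ have slope $\lesssim1/\nu$ over $\mathbb R^s\times\{0\}$. The same is true of a chord from $Y_\nu$ to the origin or to $Y_\mu$ with $\mu>\nu$, since its horizontal part is at least $2^{-\nu-2}$ and its vertical part is $\lesssim2^{-\nu}/\nu$.

Thus $Y$ is the graph of a map $G$ on a compact subset of $[-1,1]^s$. Each $Y_\nu$ is finite, so $|G(t)-G(t')|=o(|t-t'|)$ uniformly as $|t-t'|\to0$. By Whitney's theorem [17], a map with this property has a $C^1$ extension to $\mathbb R^s$. We replace $Y$ by the graph of the extension over $[-1,1]^s$. Then $K$ is a $C^1$ graph over this cube, so it still satisfies (2).

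*The case $s=D$.* For $L\in\mathbb N$ put

$$\omega=L^{-1/D},\qquad\delta=\omega2^{-L},\qquad\varepsilon_L=\delta^2/\omega=\omega4^{-L}.$$

For each $R=2^{-1},\dots,2^{-L}$ consider the cluster

$$\Big\{\Big(y,\frac{|y|^2}{\omega R}\Big):\ y\in\delta\mathbb Z^D\cap[0,\omega R)^D\Big\},$$

which has $(2^LR)^D$ points. Translate it by the $R^{-D}$ vectors $JR\,(i,1)$, $i\in\mathbb Z^D\cap[0,1/R)^D$, where $J$ is a large constant depending on $d$. Let $W_L$ be the union of all these translates, over all $R$. Then

$$\operatorname{card}(W_L)=L\,2^{LD}\asymp\Phi(\varepsilon_L).$$

Let $0<\rho\le1$. The clusters with $R\le\rho$ lie within distance $\lesssim\rho$ of $[0,J]^D\times\{0\}$. Each of the others lies on a graph of bounded slope over a cube of side $\omega R$. Therefore

$$N(W_L,\rho)\lesssim\rho^{-D}+\sum_{R>\rho}R^{-D}\big(1+(\omega R/\rho)^D\big)\lesssim(1+L\omega^D)\rho^{-D}=2\rho^{-D}.$$

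Let $x_0$ belong to a cluster with parameter $R$, and let $q(x)$ be the signed vertical height of $x$ above the tangent plane of that cluster's paraboloid at $x_0$. Then $q$ is affine, $|\nabla q|\le C_1:=1+2\sqrt D$, and $q\ge\delta^2/(\omega R)$ at the other points of the cluster. The quadratic polynomial

$$p(x)=R\,q(x)+|x-x_0|^2$$

vanishes at $x_0$ and is at least $\varepsilon_L$ at those points. Moreover, $p(x)\ge R^2\ge\varepsilon_L$ whenever $|x-x_0|\ge2C_1R$.

This last condition holds on all other clusters if $J$ is large. Indeed, the translation vectors of two clusters with parameters $R,R'$ differ by at least $\frac12J\max\{R,R'\}$, while a cluster with parameter $R$ lies within $2DR$ of its translation vector.

Finally, let

$$K=\{0\}\cup\bigcup_{\nu\ge1}\big(2^{-\nu}e_1+\sigma_\nu W_{L_\nu}\big),\qquad\sigma_\nu=\sigma2^{-\nu}.$$

Here $\sigma=\sigma(d)$ is so small that the $\nu$-th piece has distance at least $2C_1\sigma_\nu$ from the rest of $K$. As in the previous case, $K$ satisfies (2).

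The polynomials $\sigma_\nu^2\,p((x-2^{-\nu}e_1)/\sigma_\nu)$ are uniformly bounded on $K$. Each vanishes at one point of the $\nu$-th piece and is at least $\sigma_\nu^2\varepsilon_{L_\nu}$ elsewhere on $K$. For large $\nu$, a mesh of relative accuracy $\eta_\nu=\sigma_\nu^2\varepsilon_{L_\nu}/\nu$ must therefore contain the whole $\nu$-th piece. Choosing $L_\nu$ so large that $\operatorname{card}(W_{L_\nu})\ge\nu\psi(\eta_\nu)$, we obtain (14). $\square$

Table 1 lists some values of the sharp exponent. For fixed $s$, Eq. (4) gives $\gamma(d-1)\to0$ as $d\to\infty$. Thus the upper bound $O(\varepsilon^{-s})$ from (3) can always be improved by a power of $\varepsilon$, but not by a power independent of $d$.

**Table 1** The exponent of $1/\varepsilon$ in $\Phi(\varepsilon)$. An asterisk marks the additional factor $\sqrt{\log(1/\varepsilon)}$.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
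| $s=1/2$ | $1/3$ | $4/9$ | $13/27$ | $40/81$ |
| $s=1$ | $1/2^{\,\ast}$ | $3/4$ | $7/8$ | $15/16$ |
| $s=3/2$ | $3/4$ | $7/8$ | $35/32$ | $159/128$ |
| $s=2$ | $1$ | $1^{\ast}$ | $5/4$ | $3/2$ |
| $s=3$ | – | $3/2$ | $3/2^{\,\ast}$ | $7/4$ |

To illustrate the exponent $3/4$ for space curves, consider the thin torus

$$\big((1+r\cos\vartheta)\cos\phi,\ (1+r\cos\vartheta)\sin\phi,\ r\sin\vartheta\big),\qquad r=1/m,$$

where $m\ge2$ is an integer. The closed coil $\vartheta=m\phi$ has length bounded independently of $m$. For $|\vartheta_0|\le1$, the linear function given by the outer unit normal at $(\vartheta_0,\phi_0)$ falls short of its maximum by

$$\cos\vartheta_0\,(1+r\cos\vartheta)\big(1-\cos(\phi-\phi_0)\big)+r\big(1-\cos(\vartheta-\vartheta_0)\big).$$

An error at most $\varepsilon=c/m^2$ thus forces $|\phi-\phi_0|\lesssim\sqrt c/m$ and $|\vartheta-\vartheta_0|\lesssim\sqrt{c/m}$, modulo $2\pi$. For a small absolute constant $c$, these windows are disjoint at the points of the coil given by

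$$\vartheta_0=i/\sqrt m,\qquad\phi_0=(\vartheta_0+2\pi j)/m,$$

with integers $|i|\le\sqrt m$ and $0\le j<m$. The coil therefore requires $\gtrsim m^{3/2}\asymp\varepsilon^{-3/4}$ mesh points. By Proposition 1, no curve of bounded length in $\mathbb R^3$ requires a higher order for this absolute accuracy.

## 4 Conclusion

For polynomials of a fixed degree $n\ge2$, the order $\varepsilon^{-s/2}$ familiar from smooth domains persists under the sole condition (2) exactly when $s>d-1$. At $s=d-1$ the worst case loses a factor $\sqrt{\log(1/\varepsilon)}$. Below this value it loses a power of $\varepsilon$ that depends on the ambient dimension, and for integer $s$ the loss already occurs on $C^1$ manifolds.

We have not tracked the dependence of the constant in (6) on the degree. Also, the lower bounds for a fixed set hold along a sequence of accuracies. For $s\le d-1$, it would be interesting to know the largest order that a single set can require at all small accuracies.
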